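\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}

\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Time-varying Gaussian Process Bandits with Side Queries: a counterexample and a short proof of a corrected regret bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Time-varying Gaussian Process Bandits with Side Queries}
\institute{}
\maketitle

\begin{abstract}
We revisit the optimization of a time-varying reward in a Reproducing Kernel Hilbert Space (RKHS), when bandit feedback is supplemented by side queries to an expert. The main theorem of Mauduit, Berthier and Simonetto states that their algorithm, SparQ-GP-UCB, has dynamic regret $\Ot(\sqrt T)$ with $\Oh(\log^d t)$ noisy queries per step. That theorem is false as stated, so it cannot be proved at full strength. Under its hypotheses the regret can be linear, and it can be $\Omega(T/\log^{d/2}T)$ even if the expert reports on the next reward function.

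We then give a short, elementary proof of a corrected theorem. The announced bound holds, with the announced number of queries, if the expert reports on the next reward function with variance $1/t$ up to logarithmic factors. Neither condition can be dropped. One Cauchy--Schwarz inequality replaces the variational analysis. The same proof gives no-regret with a predictive expert of constant variance, if the query points are drawn uniformly from the past actions.

\keywords{Gaussian Processes \and Upper confidence bounds \and Dynamic regret \and Side queries \and Lower bounds.}
\end{abstract}

\section{Introduction}

Let $\Dset\subset\mathbb{R}^d$ be a compact convex set with more than one point, and let $f_1,f_2,\ldots$ be a deterministic sequence of unknown rewards on $\Dset$. At step $t$ a learner plays $x_t\in\Dset$ and sees $y_t=f_t(x_t)+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2)$ are independent. Its dynamic regret is
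\[
R_T=\sum_{t=1}^T r_t,\qquad r_t=\max_{x\in\Dset}f_t(x)-f_t(x_t).
\]
We use the squared exponential kernel $k(x,x')=\exp(-|x-x'|^2/2\ell^2)$. Other amplitudes reduce to this one by rescaling the rewards. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of its RKHS, and $\phi(x)=k(x,\cdot)$. Thus $f(x)=\langle f,\phi(x)\rangle$ and $\|\phi(x)\|=1$. The two assumptions of~\cite{MBS} involve constants $B,\Delta>0$.

\medskip\noindent\textbf{Assumption 1.} $\|f_t\|\le B$ for all $t$.

\smallskip\noindent\textbf{Assumption 2.} $\|f_{t+1}-f_t\|_\infty\le\Delta$ for all $t$.

\medskip
Theorem~1 of~\cite{MBS} asserts that, under these assumptions and with $\Oh(\log^d t)$ noisy side queries at step $t$, SparQ-GP-UCB satisfies
\begin{equation}\label{eq:claim}
R_T=\Oh\Big(\sqrt{Td\log^{d+5}T}\,\sqrt{\log(1/\delta)+d\log^{d+3}(d\log T)}\Big)
\end{equation}
with probability at least $1-\delta$. We disprove this statement and prove~\eqref{eq:claim} under two additional conditions on the expert.

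\subsection{Related work}

For a static reward, Srinivas and coauthors~\cite{Srinivas} bound the regret of GP-UCB by a sum of posterior standard deviations, which a log-determinant then controls. We use this potential argument in the operator form familiar from linear bandits~\cite{APS}.

Without side queries, persistent drift forces linear regret. This was shown by Besbes and coauthors~\cite{BGZ} for finitely many arms, by Bogunovic and coauthors~\cite{BSC} in a Bayesian model, and in~\cite{CS,IT} for RKHS rewards. Our counterexample uses the idea of~\cite{BGZ} of redrawing the reward at random, together with the classical two-point testing argument.

The argument for~\eqref{eq:claim} in~\cite{MBS} combines heteroscedastic confidence and regret bounds~\cite{KK,Makarova} with an extension of sparse variational inference~\cite{Titsias,Burt}. A sequel~\cite{MBS2} reduces the number of queries under a different, stochastic assumption on the drift, and we do not examine its theorems. We know of no other proof of~\eqref{eq:claim} and of no earlier correction.

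Several ingredients of our upper bound have precedents. Calandriello and coauthors~\cite{BKB} compare sparse and full posterior variances through operator inequalities, using leverage score sampling and all past rewards. We need only a one-sided comparison, which holds for every set of queries. Our count of determinants is the volume sampling argument of~\cite{DRVW}; see~\cite{BW} for kernel matrices and~\cite{AB} for related bounds on interpolation coefficients. Charging the failures of optimism in expectation, step by step, appears in~\cite{RVR,MK}. We prove each of these ingredients in the form we use.

\subsection{Contributions}

\begin{itemize}
\item[$\bullet$] We show that~\eqref{eq:claim} fails under Assumptions 1 and 2, for SparQ-GP-UCB and for every algorithm with the same information (Theorem~\ref{thm:lower}, Corollary~\ref{cor:false}).
\item[$\bullet$] We bound the regret of SparQ-GP-UCB in terms of the timing and variance of the expert (Theorem~\ref{thm:upper}). For an accurate predictive expert this gives~\eqref{eq:claim}. The proof needs no evidence lower bound, divergence between posteriors, integral operator or self-normalized inequality.
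\item[$\bullet$] We obtain no-regret from $\Oh(\log^d t)$ predictions of constant variance per step, at a rate that is optimal up to powers of $\log\log T$ (Theorem~\ref{thm:uniform}).
\end{itemize}

\section{Problem setting}

\subsection{Uncertainty injection}

At step $t$, the method of~\cite{MBS} assigns an inflated variance $s_{i,t}$ to the reward $y_i$, and retains only the indices in a set $I_t$:
\[
s_{i,t}=\sigma^2\big(1+(t-i)^2\big),\qquad I_t=\{i\le t: s_{i,t}\le\sigma^2\log t\}.
\]
We treat the $s_{i,t}$ as regression weights and make no probabilistic assumption on the drift. Since $\sum_{j\ge0}(1+j^2)^{-1}<3$,
\begin{equation}\label{eq:weights}
\sum_{i:\,i\le t}\frac1{s_{i,t}}\le\frac3{\sigma^2},\qquad \sum_{t:\,t\ge i}\frac1{s_{i,t}}\le\frac3{\sigma^2}.
\end{equation}

\subsection{Sparse inference}

For $Z\subset\{1,\ldots,t\}$, put $D_Z=\det(k(x_i,x_j))_{i,j\in Z}$. The determinantal point process of size $q$, or $q$-DPP, draws a set $Z$ of size $q$ with probability proportional to $D_Z$. The query points at step $t$ are $(x_j)_{j\in Z}$, where the law of $Z$ is within total variation distance $\varepsilon_t$ of the $q_t$-DPP. If there are at most $q_t$ distinct past actions, each of them is queried instead.

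At a query point $z$ the expert returns $g_t(z)+\xi_z$, with fresh independent noise $\xi_z\sim\mathcal N(0,v_t)$. Here $g_t$ is deterministic and $\|g_t\|\le B$. In~\cite{MBS}, $g_t=f_t$ and $v_t=\bar\sigma^2$ is constant. We call the expert \emph{predictive} if $g_t=f_{t+1}$, and we set
\[
E_T=\sum_{t<T}\|f_{t+1}-g_t\|_\infty .
\]

\section{SparQ-GP-UCB Algorithm}

The data at step $t$ are the retained rewards and the current answers of the expert. Let $z_j$, $Y_j$ and $s_j$ be their locations, values and assigned variances. In feature space, the Gaussian Process posterior has the standard form
\begin{equation}\label{eq:post}
\begin{gathered}
A_t=I+\sum_j\frac{\phi(z_j)\otimes\phi(z_j)}{s_j},\\
\mu_t=A_t^{-1}\sum_j\frac{Y_j\,\phi(z_j)}{s_j},\qquad
\sigma_t^2(x)=\langle\phi(x),A_t^{-1}\phi(x)\rangle .
\end{gathered}
\end{equation}
The operator $A_t-I$ has finite rank, and $\det A_t=|\Sigma+K|/|\Sigma|$, where $K$ and $\Sigma$ are the kernel and noise matrices of the data. The exploration parameter is\footnote{In~\cite{MBS} the matrices in $\beta_{t+1}$ carry the index $t+1$. We read them as those of the regression available when $x_{t+1}$ is chosen.}
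\[
\beta_{t+1}=B_t+b_t,\qquad b_t=\sqrt{2\log(2/\delta)+\log\det A_t}.
\]
The choice in~\cite{MBS} is $B_t=\|f_{t+1}\|$. Our upper bounds assume that $B_t$ is deterministic with $\|g_t\|\le B_t\le B$, which covers that choice when the expert is predictive.

\begin{algorithm}[ht]
\caption{SparQ-GP-UCB~\cite{MBS}, with a general expert}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\ldots$}
\State Play $x_t$, observe $y_t$, and retain $(x_i,y_i)_{i\in I_t}$
\State Draw the query points from the approximate $q_t$-DPP\label{line:select}
\State Receive the noisy values of $g_t$ at these points and compute~\eqref{eq:post}
\State Let $x_{t+1}$ maximize $\mu_t+\beta_{t+1}\sigma_t$ over $\Dset$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Main results}

Let $P_t\ge0$ be deterministic. We say that a randomized learner has \emph{budget} $(P_t)$ if it chooses $x_t$ from the following information:
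\begin{itemize}
\item its earlier observations, the functions $f_1,\ldots,f_{t-1}$, and all the norms $\|f_s\|$;
\item one batch of evaluations of $f_t$, with independent Gaussian noises whose reciprocal variances sum to at most $P_t$. The locations and variances are fixed before the values are seen.
\end{itemize}

\begin{theorem}[Lower bound]\label{thm:lower}
Put $a_t=\min\{B,\Delta/2,1/(2\sqrt{P_t})\}$, with $1/0=\infty$, and suppose that $\sum_ta_t=\infty$. For every learner with budget $(P_t)$ there is a deterministic sequence $(f_t)$ satisfying Assumptions 1 and 2 such that, almost surely,
\[
\liminf_{T\to\infty}\frac{R_T}{a_1+\cdots+a_T}\ge\frac\omega4,
\qquad \omega=1-e^{-\operatorname{diam}(\Dset)^2/2\ell^2}>0 .
\]
\end{theorem}

\begin{corollary}\label{cor:false}
In each case below, there is a sequence satisfying Assumptions 1 and 2 on which Algorithm~\ref{alg} almost surely has the stated regret.
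\begin{enumerate}
\item[(i)] If $g_t=f_t$, then $R_T=\Omega(T)$, whatever $q_t$ and $v_t$ are.
\item[(ii)] If $g_t=f_{t+1}$, $q_t=\Oh(\log^dt)$ and $v_t=\bar\sigma^2t^{-\alpha}$ with $0\le\alpha<2$, then $R_T=\Omega(T^{1-\alpha/2}/\log^{d/2}T)$.
\end{enumerate}
\end{corollary}

Case (i) is the setting of~\cite[Theorem 1]{MBS}. The probability that~\eqref{eq:claim} holds therefore tends to zero, whatever the implied constant. Case (ii) with $\alpha=0$ shows that shifting the time index does not repair the statement.

From now on $0<\delta\le1$ and $T\ge3$. The letter $C$ denotes constants that depend only on $\Dset,d,\ell,B,\sigma$ and on the constants $c,\bar\sigma$ below.

\begin{theorem}[Corrected regret bound]\label{thm:upper}
Let Assumption 1 hold, let $\varepsilon_t\le t^{-2}$, and let $v_t\ge ct^{-2}$ for some $c>0$. There is a choice of $q_t\le C\log^d(et)$ for which Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
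\begin{equation}\label{eq:upper}
R_T\le 2E_T+C\log\frac2\delta+C\sqrt{\Big(\log\frac2\delta+\log^{d+1}T\Big)\log^{2d+1}T\,\sum_{t<T}t\,v_t}\,.
\end{equation}
In particular, for a predictive expert with $v_t=1/(t\log^{2d}(et))$,
\begin{equation}\label{eq:sqrt}
R_T\le C\sqrt{T\log^{d+2}T\,\log(2/\delta)},
\end{equation}
which implies~\eqref{eq:claim}.
\end{theorem}

For a predictive expert with $v_t=\bar\sigma^2t^{-\alpha}$, the bound is $\Ot(T^{1-\alpha/2})$, where $\Ot$ hides logarithmic factors. This matches Corollary~\ref{cor:false}(ii), so the rate $\Ot(\sqrt T)$ holds exactly when $\alpha\ge1$. For $g_t=f_t$, Assumption 2 gives $E_T\le\Delta T$, and Theorem~\ref{thm:lower} shows that a term of this order is unavoidable when $\Delta\le2B$.

\begin{theorem}[No-regret with constant variance]\label{thm:uniform}
Let Assumption 1 hold, let $v_t=\bar\sigma^2>0$, and fix $\delta$. In line~\ref{line:select} of Algorithm~\ref{alg}, draw instead $q_t=\lceil\log^d(et)\rceil$ indices independently and uniformly from $\{1,\ldots,t\}$, each receiving an independent answer. With probability at least $1-\delta$,
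\[
R_T\le2E_T+\Oh\Big(\frac{T\,(\log\log T)^{3(d+1)/2}}{\log^{d/2}T}\Big).
\]
\end{theorem}

\subsection{Role of the expert}

The two conditions behind~\eqref{eq:sqrt} correspond to two gaps in the proof in~\cite{MBS}.

\begin{itemize}
\item \textbf{Timing.} The confidence bound of~\cite{KK} concerns the function that generated the data. It is applied in~\cite{MBS} to $|\mu_{t-1}-f_t|$, although $\mu_{t-1}$ contains no observation of $f_t$.
\item \textbf{Accuracy.} The divergence estimate in~\cite{MBS} concerns the variational posterior, which is fitted to all $t$ observations. The algorithm performs ordinary regression on $\Oh(\log^dt)$ observations. By~\eqref{eq:post}, at every $x$,
\[
\sigma_t^2(x)\ge\|A_t\|_{\rm op}^{-1}\ge(1+q_t/\bar\sigma^2+3/\sigma^2)^{-1}.
\]
So $\sum_{t\le T}\sigma_{t-1}(x_t)$, which is bounded there by $\Ot(\sqrt T)$, is $\Omega(T/\log^{d/2}T)$ on every run.
\end{itemize}
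The accuracy condition has a real cost. An answer of variance $1/t$ is as informative as $t$ answers of unit variance at the same point.

\section{Proofs of main theorems and additional results}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:false}}

Let $z$ be an endpoint of a diameter of $\Dset$ and $h=\phi(z)$. Then $\|h\|=1$, $\max h=1$ and $\min h=1-\omega$. Take independent fair signs $\theta_t$ and set
\[
f_t=\theta_ta_th .
\]
Both assumptions hold for every choice of signs, and the norms do not depend on the signs. With $\psi=(1-h)/\omega\in[0,1]$, the regret $r_t$ equals $a_t\omega\psi(x_t)$ if $\theta_t=1$ and $a_t\omega(1-\psi(x_t))$ if $\theta_t=-1$.

Condition on the history $\mathcal G_{t-1}$ up to $y_{t-1}$, including $\theta_1,\ldots,\theta_{t-1}$. The sign $\theta_t$ is still fair, and it affects $x_t$ only through the batch. Changing it moves each mean in the batch by at most $2a_t$. The two conditional laws of $x_t$ therefore have Kullback--Leibler divergence at most $2a_t^2P_t\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Writing $\E_\pm$ for the two conditional expectations,
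\[
\E[r_t\mid\mathcal G_{t-1}]=\frac{a_t\omega}2\big(1+\E_+\psi(x_t)-\E_-\psi(x_t)\big)\ge\frac{a_t\omega}4 .
\]

Put $\bar a_t=a_1+\cdots+a_t$. Since $0\le r_t\le a_t$ and $\sum_ta_t^2/\bar a_t^2\le B\sum_ta_t/\bar a_t^2<\infty$, the martingale $\sum_t(r_t-\E[r_t\mid\mathcal G_{t-1}])/\bar a_t$ is bounded in $L^2$ and converges almost surely. Kronecker's lemma gives $\liminf R_T/\bar a_T\ge\omega/4$ almost surely. By Fubini's theorem, this holds for almost every fixed sequence of signs, which proves the theorem.

In case (i) of the corollary, the algorithm has budget $P_t=0$. In case (ii), it has budget $P_1=0$ and $P_{t+1}=q_t/v_t=\Oh(t^\alpha\log^dt)$. \qed

\begin{remark}
One could take uncertainty injection literally, and replace the retained rewards by independent evaluations of $f_{t+1}$ with variances $s_{i,t}$. By~\eqref{eq:weights} this adds at most $3/\sigma^2$ to the budget, so case (ii) still holds.
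\end{remark}

\subsection{Regret proof}

We need one fact about the kernel. The order of the determinant bound is known from~\cite{Srinivas}, and we derive it from the usual Taylor features~\cite{CKS}.

\begin{lemma}\label{lem:kernel}
For $0<\eta\le1$ there is a positive integer $n(\eta)\le C\log^d(e/\eta)$ with the following property. For any finitely many $z_j\in\Dset$ and weights $w_j\ge0$ with $\sum_jw_j\le P$, the eigenvalues $\kappa_1\ge\kappa_2\ge\cdots$ of $G=(\sqrt{w_iw_j}\,k(z_i,z_j))_{i,j}$ satisfy
\[
\sum_{j>n(\eta)}\kappa_j\le P\eta,\qquad \log\det(I+G)\le\gamma(P):=C\log^{d+1}(e+P).
\]
\end{lemma}

\begin{proof}
Rescale so that $\ell=1$. Then
\[
k(x,x')=\sum_{r\ge0}e^{-|x|^2/2}e^{-|x'|^2/2}\,\frac{(x\cdot x')^r}{r!}
\]
is a sum of positive semidefinite kernels. The terms with $r<p$ have total rank at most $p^d$. On the diagonal, the others sum to at most $2^{-p}e^{|x|^2}$, as one sees by inserting the factor $2^{r-p}\ge1$. This is at most $\eta$ on $\Dset$ for some $1\le p\le C\log(e/\eta)$. Put $n(\eta)=p^d$.

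Accordingly $G=G_0+G_1$, with $G_0,G_1\succeq0$, $\operatorname{rank}G_0\le n(\eta)$ and $\tr G_1\le P\eta$. As $G\succeq G_0$, the largest $n(\eta)$ eigenvalues of $G$ sum to at least $\tr G_0$. This gives the first bound. It follows that $\log\det(I+G)\le n(\eta)\log(1+P)+P\eta$, and we take $\eta=1/(1+P)$. \qed
\end{proof}

Let $\F_t$ be the history up to and including $y_t$. The next proposition reduces the regret to the total posterior variance at the \emph{past} actions,
\[
\tau_t=\sum_{i\le t}\sigma_t^2(x_i).
\]
It holds for any rule that selects the query points of step $t$ from $\F_t$ and independent randomness.

\begin{proposition}\label{prop:main}
Let Assumption 1 hold. Suppose that $\E[\tau_t\mid\F_t]\le m_t$ and $\beta_{t+1}\le\bar\beta$ for all $t<T$, with $m_t$ and $\bar\beta$ deterministic. Fix $\lambda>0$, and put $\Gamma=\gamma(T/\lambda)$ and $M=\sum_{t<T}(\lambda+m_t)$. With probability at least $1-\delta$,
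\[
R_T\le2E_T+C\Big(\log\frac2\delta+\Gamma+\sum_{t<T}\sqrt{m_t/t}+\bar\beta\sqrt{\Gamma M}\Big).
\]
\end{proposition}

\begin{proof}
Put $\rho_t=\max g_t-g_t(x_{t+1})\in[0,2B]$. Since $R_T\le2B+2E_T+\sum_{t<T}\rho_t$, it suffices to bound the last sum. Write $\phi_i=\phi(x_i)$ and $\langle h,h'\rangle_t=\langle h,A_t^{-1}h'\rangle$, with associated norm $\|\cdot\|_t\le\|\cdot\|$. Then $\sigma_t(x)=\|\phi(x)\|_t\le1$.

\smallskip\noindent\textbf{Comparing variances.}
Let $W_i=\lambda I+\sum_{j\le i}\phi_j\otimes\phi_j$ and $u_i=\langle\phi_i,W_i^{-1}\phi_i\rangle$. We have $\det(W_{i-1}/\lambda)=(1-u_i)\det(W_i/\lambda)$, so Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:potential}
\sum_{i\le T}u_i\le\log\det(W_T/\lambda)\le\Gamma .
\end{equation}
By Cauchy--Schwarz, $h(x)^2\le\sigma_t^2(x)\langle h,A_th\rangle$ for every $h$ in the RKHS. Summing over $x=x_1,\ldots,x_i$ and using $I\preceq A_t$, we get
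\[
W_i\preceq\Big(\lambda+\sum_{j\le i}\sigma_t^2(x_j)\Big)A_t .
\]
Inverting gives $\sigma_t^2(x_i)\le u_i\big(\lambda+\sum_{j\le i}\sigma_t^2(x_j)\big)$. For $i\le t$ the sum is at most $\tau_t$. For $i=t+1$ we move its last term to the left. Hence, if $u_{t+1}\le1/2$,
\begin{equation}\label{eq:compare}
\sigma_t^2(x_i)\le2(\lambda+\tau_t)\,u_i\qquad\text{for all } i\le t+1 .
\end{equation}

\smallskip\noindent\textbf{Bounding one step.}
Put $e_{i,t}=y_i-g_t(x_i)$. By~\eqref{eq:post},
\begin{gather*}
\mu_t(x)-g_t(x)=\langle\phi(x),\,N_t+S_t-g_t\rangle_t,\\
N_t=\sum_z\frac{\xi_z\,\phi(z)}{v_t},\qquad S_t=\sum_{i\in I_t}\frac{e_{i,t}\,\phi_i}{s_{i,t}},
\end{gather*}
where $z$ runs over the queries. Fix a deterministic maximizer $x^*$ of $g_t$, and let
\[
\Xi_t=\big(-\langle\phi(x^*),N_t\rangle_t-b_t\sigma_t(x^*)\big)_+ .
\]
As $\|g_t\|_t\le B_t$,
\begin{align*}
g_t(x^*)&\le\mu_t(x^*)+\beta_{t+1}\sigma_t(x^*)+\Xi_t+\|S_t\|_t,\\
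\mu_t(x_{t+1})&\le g_t(x_{t+1})+(B_t+\|N_t\|_t)\,\sigma_t(x_{t+1})+\|S_t\|_t .
\end{align*}
The choice of $x_{t+1}$ and the triangle inequality for $\|S_t\|_t$ now give
\begin{equation}\label{eq:step}
\rho_t\le\Xi_t+(2\bar\beta+\|N_t\|_t)\,\sigma_t(x_{t+1})+2\sum_{i\in I_t}\frac{|e_{i,t}|\,\sigma_t(x_i)}{s_{i,t}} .
\end{equation}

Let $\E'$ denote expectation given $\F_t$ and the query points. These determine $A_t$, $b_t$ and $\tau_t$. Under $\E'$, the vector $N_t$ is centered Gaussian with covariance at most $A_t-I$. In particular, $\langle\phi(x^*),N_t\rangle_t$ has variance at most $\sigma_t^2(x^*)\le1$. With $\zeta\sim\mathcal N(0,1)$ independent of everything else,
\begin{align}
\E'\|N_t\|_t^2&\le\tr(I-A_t^{-1})\le\log\det A_t\le\bar\beta^2,\label{eq:noise}\\
\E'\,\Xi_t&\le\E'(\zeta-b_t)_+\le e^{-b_t^2/2}\le(\det A_t)^{-1/2}\le\sqrt{\tau_t/t}.\label{eq:optimism}
\end{align}
The last inequality holds because $\sigma_t^2(x)\ge1/\|A_t\|_{\rm op}\ge1/\det A_t$ for every $x$.

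\smallskip\noindent\textbf{Summing over time.}
Put $L=\bar\beta\sqrt{M/\Gamma}$ and
\[
U_t=u_{t+1}+\sum_{i\in I_t}\frac{u_i}{s_{i,t}},\qquad
H_t=(2\bar\beta+\|N_t\|_t)^2+4\sum_{i\in I_t}\frac{e_{i,t}^2}{s_{i,t}} .
\]
If $u_{t+1}\le1/2$, then~\eqref{eq:step}, Cauchy--Schwarz and~\eqref{eq:compare} give
\[
\rho_t\le\Xi_t+\sqrt{2(\lambda+\tau_t)H_tU_t}\le\Xi_t+(\lambda+\tau_t)H_t/L+LU_t .
\]
Otherwise $\rho_t\le2B\le4BU_t$. In both cases,
\begin{equation}\label{eq:split}
\rho_t\le J_t+(L+4B)U_t,\qquad J_t=\min\{2B,\ \Xi_t+(\lambda+\tau_t)H_t/L\}.
\end{equation}
By~\eqref{eq:weights} and~\eqref{eq:potential}, $\sum_{t<T}U_t\le C\Gamma$. For $J_t$, note that $e_{i,t}^2\le8B^2+2\epsilon_i^2$ and $\bar\beta^2\ge2\log(2/\delta)\ge1$. Using~\eqref{eq:weights}, \eqref{eq:noise} and~\eqref{eq:optimism}, and then averaging over the query points,
\begin{equation}\label{eq:mean}
\E[J_t\mid\F_t]\le\sqrt{m_t/t}+\frac{C(\lambda+m_t)}L\Big(\bar\beta^2+\sum_{i\in I_t}\frac{\epsilon_i^2}{s_{i,t}}\Big).
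\end{equation}

We finish with two applications of Markov's inequality, each failing with probability at most $\delta/2$. First, $J_t\in[0,2B]$ is $\F_{t+1}$-measurable and $e^y\le1+2y$ on $[0,1]$. So $\exp\big(\sum_{t<T}(J_t-2\E[J_t\mid\F_t])/(2B)\big)$ has mean at most $1$, and
\[
\sum_{t<T}J_t\le2\sum_{t<T}\E[J_t\mid\F_t]+2B\log(2/\delta).
\]
Second, $Q=\sum_{t<T}(\lambda+m_t)\sum_{i\in I_t}\epsilon_i^2/s_{i,t}$ is a combination of the variables $\epsilon_i^2/\sigma^2$ with deterministic nonnegative coefficients. By~\eqref{eq:weights}, these sum to at most $3M$. Convexity gives $\E e^{Q/(12M)}\le\E e^{\zeta^2/4}=\sqrt2$, so
\[
Q\le12M\log(2\sqrt2/\delta)\le C\bar\beta^2M .
\]
When both bounds hold, \eqref{eq:split} and~\eqref{eq:mean} yield
\[
\sum_{t<T}\rho_t\le C\Big(\log\frac2\delta+\sum_{t<T}\sqrt{m_t/t}+\frac{\bar\beta^2M}L+L\Gamma+\Gamma\Big).
\]
Substituting the value of $L$ completes the proof. \qed
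\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Take $q=q_t=n(t^{-2})$ from Lemma~\ref{lem:kernel}, and write $v=v_t$.

\begin{lemma}\label{lem:dpp}
If $\varepsilon_t\le t^{-2}$, then $\E[\tau_t\mid\F_t]\le qtv+(q+2)/t$.
\end{lemma}

\begin{proof}
Let $Z$ be the set of queried indices. If $\phi_i=\psi+\sum_{j\in Z}c_j\phi_j$, then Cauchy--Schwarz gives $h(x_i)^2\le(\|\psi\|^2+v\sum_jc_j^2)\langle h,A_th\rangle$ for every $h$. Taking $h=A_t^{-1}\phi_i$,
\begin{equation}\label{eq:interp}
\sigma_t^2(x_i)\le\|\psi\|^2+v\sum_{j\in Z}c_j^2 .
\end{equation}
In particular, $\sigma_t^2\le v$ at a queried point. This settles the case of at most $q$ distinct actions.

Otherwise put $\Pi_r=\sum_{|Z|=r}D_Z$. Then $\Pi_q>0$, because $k$ is strictly positive definite. For $D_Z>0$ and $i\notin Z$, choose the decomposition in which $\psi$ is orthogonal to all $\phi_j$, $j\in Z$. A Gram determinant is a squared volume, so the base-times-height formula gives
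\[
D_Z\|\psi\|^2=D_{Z\cup\{i\}},\qquad D_Z\,c_j^2\le D_{(Z\setminus\{j\})\cup\{i\}} .
\]
Multiply~\eqref{eq:interp} by $D_Z$ and sum over $Z$ and $i$. Each set of size $q+1$ arises from $q+1$ pairs $(Z,i)$, and each set of size $q$ arises from $q(t-q)$ triples $(Z,i,j)$. The indices $i\in Z$ contribute at most $qv$ to $\tau_t$. Under the exact DPP, therefore,
\[
\E[\tau_t\mid\F_t]\le qv+q(t-q)v+(q+1)\,\Pi_{q+1}/\Pi_q .
\]
Now $\Pi_r$ is the $r$-th elementary symmetric polynomial in the eigenvalues $\kappa_j$ of $(k(x_i,x_j))_{i,j\le t}$. Every set of $q+1$ indices contains one larger than $q$. Hence $\Pi_{q+1}\le\Pi_q\sum_{j>q}\kappa_j\le\Pi_q/t$, by Lemma~\ref{lem:kernel} with $P=t$. Finally $0\le\tau_t\le t$, so approximate sampling adds at most $t\varepsilon_t\le1/t$. \qed
\end{proof}

Since $v_t\ge ct^{-2}$, we may apply Proposition~\ref{prop:main} with $m_t=Ctv_t\log^dT$ and $\lambda=1/T$. The reciprocal variances in $A_t$ sum to at most $q_t/v_t+3/\sigma^2\le CT^3$. By Lemma~\ref{lem:kernel}, we can take
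\[
\bar\beta^2=C\Big(\log\frac2\delta+\log^{d+1}T\Big),
\]
and we have
\[
\Gamma\le C\log^{d+1}T,\qquad M\le C\log^dT\sum_{t<T}tv_t .
\]
So $\bar\beta\sqrt{\Gamma M}$ is bounded by the last term of~\eqref{eq:upper}. That term also absorbs $\Gamma$, because $\sum_{t<T}tv_t\ge c$, and it absorbs $\sum_{t<T}\sqrt{m_t/t}\le\sqrt{M(1+\log T)}$. This proves~\eqref{eq:upper}.

For~\eqref{eq:sqrt}, we have $E_T=0$ and $\sum_{t<T}tv_t\le CT/\log^{2d}T$. Since $R_T\le2BT$, the additive term $\log(2/\delta)$ can be replaced by $\min\{T,\log(2/\delta)\}\le\sqrt{T\log(2/\delta)}$. Lastly, for $T\ge16$ the second factor in~\eqref{eq:claim} is at least $\sqrt{\log(2/\delta)}$, so~\eqref{eq:sqrt} implies~\eqref{eq:claim}. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

Condition on $\F_t$, and write $q=q_t$ and $v=\bar\sigma^2$. Let $z_1,\ldots,z_q$ be the query points and $z_{q+1}$ one more independent draw. Let $\nu_j\in[0,1]$ be the posterior variance at $z_j$ given only the answers at $z_1,\ldots,z_{j-1}$. Adding data lowers the posterior variance, so $\E\nu_j$ is nonincreasing in $j$ and $\E\tau_t\le t\,\E\nu_{q+1}$. Moreover $\nu_j\le(1+v)\log(1+\nu_j/v)$, and $\prod_{j\le q}(1+\nu_j/v)=\det(I+K/v)$, where $K$ is the kernel matrix of the queries. By Lemma~\ref{lem:kernel},
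\[
\E[\tau_t\mid\F_t]\le\frac tq\,\E\Big[\sum_{j\le q}\nu_j\Bigm|\F_t\Big]\le\frac{t(1+v)\,\gamma(q/v)}q .
\]
Put $\Lambda=\log^{d+1}(e+q_T)$, and apply Proposition~\ref{prop:main} with $m_t=Ct\Lambda/q_t$ and $\lambda=T/q_T$. For fixed $\delta$, both $\bar\beta^2$ and $\Gamma$ are $\Oh(\Lambda)$, by Lemma~\ref{lem:kernel}. Also $M=\Oh(T^2\Lambda/q_T)$ and $\sum_{t<T}\sqrt{m_t/t}=\Oh(T\sqrt{\Lambda/q_T})$. Hence $R_T\le2E_T+\Oh(T\Lambda^{3/2}/\sqrt{q_T})$, as required. \qed

\section{Conclusion}

Under Assumptions 1 and 2 alone, the bound announced in~\cite{MBS} fails, and so does no-regret. With a predictive expert, logarithmically many queries of constant variance suffice for no-regret, although the average regret then decays only polylogarithmically. The rate $\Ot(\sqrt T)$ also requires the variance to decay like $1/t$, up to logarithmic factors. Both positive results follow from bounding the posterior variance at past actions. We have not optimized the logarithmic factors.

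\end{document}
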